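# Noise-Free Yield Curves of Dimension L: Identification, Estimation, and Prediction from L + 1 Random Maturities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamic functional factor model of Otto and Salish (2019) treats yield curves as fully observed elements of an unknown $L$-dimensional affine space. It is determined how far full observation can be relaxed when the curves have Hölder smoothness $s$ and each of $T$ curves is recorded without noise at $N$ independently drawn maturities. For $N\ge L+1$, the minimax rate for recovering the space is $(NT)^{-s}$ in every $L^q$ norm with $q<\infty$. For $N\le L$, it is slower by a power of $T$. If $s>1/2$ and no nonzero combination of the principal components vanishes on a set of positive measure, then $L+1$ maturities per date reproduce the full-curve principal components, forecasts, and forecast error variances up to $o_P(T^{-1/2})$. With $L$ maturities, no procedure achieves this, even for polynomial curves.

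**Keywords:** Factor model, Minimax lower bound, Sparse functional data, Yield curve

**JEL Classification:** C14, C38, C58

## 1 Introduction

A yield curve is observed only at the maturities for which bonds are quoted. Otto and Salish (2019) interpolate these quotes date by date and develop their theory for complete curves. They obtain $T^{-1/2}$ rates for the functional principal components (FPCs) and the forecasts, and they construct prediction bands. Their model has two distinctive features. The idiosyncratic error is part of the curve, so there is no separate measurement noise. Moreover, the error has finite rank, so all curves lie in one affine space of dimension $L$.

For discretely sampled curves, the full-curve rate is usually associated with a growing number $N$ of points per curve. With noisy observations at random points, the optimal rate for a mean function of smoothness $s$ is $T^{-1/2}+(NT)^{-s/(2s+1)}$ (Cai and Yuan 2011). Hall et al. (2006) showed that eigenfunctions have nonparametric rates for bounded $N$, even in models of finite rank, and Yan and Yao (2026) gave a minimax theory from sparse to dense designs. These lower bounds use measurement noise. For a class without a rank restriction and $s\le1$, Belhakem (2026) obtained the upper bound $T^{-s/(2s+1)}$, up to a logarithm, and listed the sparse noiseless rates as unresolved.

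Two other lines of work concern exact data. A single smooth function can be recovered from $n$ random evaluations at the rate $n^{-s}$ (Kohler and Krzyżak 2013, Krieg and Sonnleitner 2024). In matrix completion, Pimentel-Alarcón et al. (2016) showed that a generic matrix of rank $L$ can be determined by $L+1$ entries per column, since each column imposes one polynomial constraint on the column space. This counting principle is our starting point. However, their results concern uniqueness for generic finite matrices and provide no rate for a space of functions.

In this paper, we show that $N\ge L+1$ noise-free random maturities per date identify the curve space at the rate $(NT)^{-s}$, as if all $NT$ observations belonged to a single curve. The rate is optimal, contains no logarithm, and holds for every $s>0$ without a genericity condition. For twice differentiable curves and bounded $N$, it equals $T^{-2}$, whereas the rate for eigenfunctions under noise is $T^{-2/5}$. For $s>1/2$ and under a nonvanishing condition, the estimators and forecasts of Otto and Salish (2019) can then be reproduced with no first-order loss. Both conclusions fail for $N\le L$, however small the number of factors is.

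Section 2 presents the model and an identification result. The curve space is estimated in Section 3, and Section 4 turns to principal components and predictions. Section 5 contains the lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 The sparsely observed functional factor model

Maturities are rescaled to $[0,1]$. The curves satisfy

$$Y_t(r)=\mu(r)+\sum_{l=1}^K F_{l,t}\psi_l(r)+\epsilon_t(r)=\mu(r)+\theta_t'\Psi(r),\qquad t=1,\dots,T,$$

where $\Psi=(\psi_1,\dots,\psi_L)'$ and $1\le K\le L<\infty$. The first $K$ entries of $\theta_t$ are the factors, and the others are the scores of $\epsilon_t$. Let $V=\operatorname{span}(\psi_1,\dots,\psi_L)$. We call $\mathcal Y=\mu+V$ the *curve space*.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. For $s>0$ and $k_s=\lceil s\rceil-1$, the Hölder norm is

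$$\|f\|_{(s)}=\max_{k\le k_s}\|f^{(k)}\|_\infty+\sup_{r\ne r'}\frac{|f^{(k_s)}(r)-f^{(k_s)}(r')|}{|r-r'|^{s-k_s}}.$$

A constant $B\ge1$ is fixed throughout.

**Assumption 1.**

*(a) The functions $\psi_1,\dots,\psi_L$ are orthonormal, $\|\mu\|_{(s)}\le B$, and $\|\psi_l\|_{(s)}\le B$ for all $l$.*

*(b) The factors follow a stationary Gaussian VAR($p$) process with a diagonal innovation covariance matrix. The errors are i.i.d. Gaussian and independent of the factors.*

*(c) $\theta_t\sim\mathcal N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_L))$, where $\sum_{l>K}\lambda_l<\lambda_K$ and $\lambda_l-\lambda_{l+1}\ge1/B$ for $l\le L$, with $\lambda_{L+1}=0$.*

*(d) For every $T$, the covariance matrix of $(\theta_1',\dots,\theta_T')'$ has all its eigenvalues in $[1/B,B]$.*

This is the model of Otto and Salish (2019), with smoothness added and with their uncorrelatedness condition strengthened to independence. Part (d) holds for large $B$ whenever the VAR process is stable with nonsingular innovations.

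**Assumption 2.** *The maturities $r_{t,i}$, $t\le T$, $i\le N$, are i.i.d. and independent of the curves, with an unknown density that takes values in $[1/B,B]$. The data consist of the maturities and the yields $y_{t,i}=Y_t(r_{t,i})$.*

The FPC estimator minimizes the squared distance of the curves from a candidate space. This distance cannot be computed from finitely many yields, but it is the average of an observable quantity. For $\phi=(\phi_1,\dots,\phi_J)'$ and $x=(x_0,\dots,x_J)$, define

$$D_\phi(f;x)=\det\begin{pmatrix}f(x_0)&\phi(x_0)'\\ \vdots&\vdots\\ f(x_J)&\phi(x_J)'\end{pmatrix}=\sum_{i=0}^J W_i^\phi(x)f(x_i),$$

where the cofactor $W_i^\phi(x)$ does not depend on $x_i$.

**Lemma 1.** *Let $\phi_1,\dots,\phi_J$ be continuous and orthonormal. Let $f$ be continuous, and let $f^\perp$ be its residual after projection onto their span. Then,*

*(a) $\int D_\phi(f;x)^2\,dx_0\cdots dx_J=(J+1)!\,\|f^\perp\|_2^2$ and $\int W_0^\phi(x)^2\,dx_1\cdots dx_J=J!$,*

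*(b) $\int W_0^\phi(x)D_\phi(f;x)\,dx_1\cdots dx_J=J!\,f^\perp(x_0)$.*

Both parts are classical consequences of the identity of Andréief (1886). With $J=L$, part (a) shows that $L+1$ maturities identify $\mathcal Y$. At the true space, the determinant is zero at every date and for all values of the scores. Hence, the variation of the scores does not act as noise.

**Remark 1.** It is essential that the maturities change over time. On a common grid, such as the Fama–Bliss panel used by Otto and Salish (2019), an error of order $N^{-s}$ remains for all $T$ (see Cai and Yuan 2011 and Holzmann and Wilk 2026). Assumption 2 is an idealized description of individual quotes with irregular maturities.

## 3 The pooled interpolation estimator

An affine space $m+\operatorname{span}(\phi_1,\dots,\phi_J)$ is called *admissible* if the $\phi_l$ are orthonormal and $m,\phi_1,\dots,\phi_J$ have Hölder norm at most $B$. To cover rounding, this section allows arbitrary recording errors with $|y_{t,i}-Y_t(r_{t,i})|\le\tau$ for a known $\tau\ge0$. In all other sections, $\tau=0$.

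A space *fits* the data if, for each $t$, it contains a curve $f_t$ with $\max_i|f_t(r_{t,i})-y_{t,i}|\le\tau$. A *pooled interpolation estimator* $\widetilde{\mathcal Y}$ is any admissible space of smallest dimension that fits the data. It exists because $\mathcal Y$ fits. It uses $s$ and $B$, but not $L$, $K$, or the design density.

The loss of an affine space $\mathcal Z$ of dimension at most $L$ is

$$\Delta_q(\mathcal Z)=\sup_{|\theta|\le1}\ \inf_{f\in\mathcal Z}\|\mu+\theta'\Psi-f\|_q .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $N\ge L+1$ and recording errors bounded by $\tau$. Put $\delta=(NT)^{-s}+\tau$. For every $\varepsilon>0$ and $q\in[1,\infty)$, there are positive constants $C,T_0,\tau_0$, depending only on $(\varepsilon,q,s,L,B)$, with the following property. If $T\ge T_0$ and $\tau\le\tau_0$, then, with probability at least $1-\varepsilon$, every pooled interpolation estimator satisfies*

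*(a) $\dim\widetilde{\mathcal Y}=L$,*

*(b) $\Delta_q(\widetilde{\mathcal Y})\le C\delta$,*

*(c) $\Delta_\infty(\widetilde{\mathcal Y})\le\delta\exp\big(C\sqrt{\log(NT)}\big)$.*

The main difficulty is that the data never restrict the error at a single maturity. They only link errors at $L+1$ different maturities, and these errors could cancel. We show that cancelling a large error on a small set requires errors of comparable size on a much larger set. The error therefore cannot concentrate, and its average size is controlled by Lemma 1(b).

## 4 Functional principal components and predictions

Let $\widetilde Y_t\in\widetilde{\mathcal Y}$ be a curve that passes through the yields of date $t$, and let $\widetilde V$ be the direction space of $\widetilde{\mathcal Y}$. Some dates have poorly placed maturities. With $|f|_t^2=N^{-1}\sum_i|f(r_{t,i})|^2$ and a threshold $\zeta\in(0,1]$, we therefore define the weights

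$$\widetilde v_t=\min\{1,\widetilde\sigma_t/\zeta\},\qquad \widetilde\sigma_t=\min\{|f|_t: f\in\widetilde V,\ \|f\|_2=1\}.$$

The intercept and the kernels $c_k(r,r')=\operatorname{Cov}[Y_t(r),Y_{t-k}(r')]$ are estimated by

$$\widetilde\mu=\frac{\sum_t\widetilde v_t\widetilde Y_t}{\sum_t\widetilde v_t},\qquad
\widetilde c_k(r,r')=\frac{\sum_{t>k}\widetilde v_t\widetilde v_{t-k}(\widetilde Y_t-\widetilde\mu)(r)(\widetilde Y_{t-k}-\widetilde\mu)(r')}{\sum_{t>k}\widetilde v_t\widetilde v_{t-k}}.\tag{1}$$

Undefined expressions are set to zero. Let $(\widetilde\lambda_l,\widetilde\psi_l)$ be the ordered eigenpairs of $\widetilde c_0$. Whenever two eigenfunctions are compared, their signs are aligned.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $N\ge L+1$, and let $\zeta=1$. For $0\le k\le p$ and $l\le L$, uniformly over $N$ and over the models satisfying these assumptions,*

*(a) $\|\widetilde\mu-\mu\|_2+\|\widetilde c_k-c_k\|_2+|\widetilde\lambda_l-\lambda_l|+\|\widetilde\psi_l-\psi_l\|_2=O_P\big(T^{-1/2}+(NT)^{-s}\big)$,*

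*(b) if $s>1/2$, then $\|\widetilde\mu-\mu\|_\infty+\|\widetilde c_k-c_k\|_\infty+\|\widetilde\psi_l-\psi_l\|_\infty=O_P(T^{-1/2})$.*

For $s>1/2$, the rates in Lemma 3(a)–(d) of Otto and Salish (2019) are thus attained with $L+1$ maturities. One further condition removes the first-order cost of sparse sampling altogether.

**Assumption 3.** *No nonzero element of $V$ vanishes on a set of positive Lebesgue measure.*

This holds whenever the $\psi_l$ are real analytic, as are polynomials and the Nelson–Siegel functions.

Let $\widehat\mu$, $\widehat c_k$, $\widehat\lambda_l$, and $\widehat\psi_l$ be the sample mean, the sample autocovariances, and the empirical eigenpairs of the complete curves. For known $K$ and $p$, Otto and Salish (2019) fit a VAR($p$) model by least squares to the scores $\widehat F_{l,t}=\langle Y_t-\widehat\mu,\widehat\psi_l\rangle$, $l\le K$. Their prediction bands are built from

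$$\widehat Y_{T+h|T}=\widehat\mu+\widehat\Psi_K'\widehat F_{T+h|T},$$

$$\widehat c_{e,h}(r,r')=\widehat\Psi_K(r)'\Big(\sum_{i=0}^{h-1}\widehat\Phi_i\widehat\Sigma_\eta\widehat\Phi_i'\Big)\widehat\Psi_K(r')+\sum_{l=K+1}^L\widehat\lambda_l\widehat\psi_l(r)\widehat\psi_l(r').$$

Here, $\widehat\Psi_K=(\widehat\psi_1,\dots,\widehat\psi_K)'$, $\widehat F_{T+h|T}$ is the VAR forecast, the $\widehat\Phi_i$ are the fitted moving average matrices, and $\widehat\Sigma_\eta$ is the diagonal matrix of residual variances.

We define $\widetilde Y_{T+h|T}$ and $\widetilde c_{e,h}$ by the same formulas, using the scores $\langle\widetilde Y_t-\widetilde\mu,\widetilde\psi_l\rangle$. The VAR parameters are obtained from the Yule–Walker equations for the matrices $\iint\widetilde\Psi_K(r)\widetilde c_k(r,r')\widetilde\Psi_K(r')'\,dr\,dr'$, $0\le k\le p$.

**Theorem 3.** *Fix a model satisfying Assumptions 1–3 with $s>1/2$, a number $N\ge L+1$, and a horizon $h$. Let $\zeta=1/\log T$. Then, for $0\le k\le p$ and $l\le L$,*

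*(a) $\|\widetilde\mu-\widehat\mu\|_\infty+\|\widetilde c_k-\widehat c_k\|_\infty+|\widetilde\lambda_l-\widehat\lambda_l|+\|\widetilde\psi_l-\widehat\psi_l\|_\infty=o_P(T^{-1/2})$,*

*(b) $\|\widetilde Y_{T+h|T}-\widehat Y_{T+h|T}\|_\infty+\|\widetilde c_{e,h}-\widehat c_{e,h}\|_\infty=o_P(T^{-1/2})$.*

In particular, every $\sqrt T$ limit distribution of the full-curve estimators carries over unchanged.

**Remark 2.** Assumption 3 is necessary for Theorem 3. Suppose that $f=b'\Psi$, $|b|=1$, vanishes on a set of positive measure. Let $T^*$ be the number of dates whose maturities all fall in this set, so that $T^*/T$ has a positive limit. At such a date, the yields are linear forms in $\theta_t$ with coefficient vectors orthogonal to $b$. By Assumption 1(d), $\langle\widehat\mu-\mu,f\rangle=T^{-1}\sum_tb'\theta_t$ is then conditionally normal given the data, with variance at least $T^*/(BT^2)$. No statistic approximates it to order $o_P(T^{-1/2})$.

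## 5 Lower bounds

Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, so that $P_0$, $P_1$, and $P_2$ describe level, slope, and curvature. Suppose that $B\ge2\max_{l\le L}\|P_l\|_{(s)}$. Fix any law of the scores and any design density satisfying Assumptions 1 and 2. The suprema below are over $(\mu,\Psi)$ satisfying Assumption 1(a).

**Theorem 4.** *There is a constant $c>0$ such that (a) and (b) hold for all large $T$, all estimators $\mu^*$, and all estimators $\mathcal Z$ of dimension at most $L$.*

*(a) For every $N$,*

$$\sup P\big(\Delta_1(\mathcal Z)\ge c(NT)^{-s}\big)\ge\tfrac18,\qquad \sup P\big(\|\mu^*-\mu\|_1\ge c\{T^{-1/2}+(NT)^{-s}\}\big)\ge\tfrac18 .$$

*(b) For $N\le L$, both inequalities hold with the rate replaced by*

$$\rho_T=T^{-1/2}+\big(T(\log T)^{L-1}\big)^{-s/(s+1)}.$$

*(c) For $N\le L$, no sequence of statistics satisfies $\|\mu^*-\widehat\mu\|_2=o_P(T^{-1/2})$ in every model whose curves are polynomials of degree at most $L$. The same holds with $\widehat\psi_1$ in place of $\widehat\mu$.*

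Part (a) shows that the rate in Theorem 1(b), for $\tau=0$, and the rate for the intercept in Theorem 2(a) are minimax optimal. By part (b), the rate for the curve space deteriorates by a power of $T$ between $N=L+1$ and $N=L$, for every $s>0$. By part (c), $L+1$ cannot be replaced by $L$ in Theorem 3.

For fixed $N$ and $s<1$, these results also settle when the intercept can be estimated in $L^2$ at the uniform rate $T^{-1/2}$. This is possible if and only if $s\ge1/2$ and $N\ge L+1$.

## 6 Conclusion

In a functional factor model of finite dimension with noise-free yields at random maturities, the critical number of maturities per date is $L+1$. From this number on, the curve space is recovered at the interpolation rate of the pooled sample. For $s>1/2$ and under Assumption 3, the full-curve estimators and forecasts are then reproduced to first order.

Several questions remain open. The estimator solves a nonconvex feasibility problem, and no efficient algorithm is claimed. The subpolynomial factor in Theorem 1(c) and the rate $\rho_T$ are not shown to be sharp. Finally, Theorem 1 treats recording errors in the worst case and does not exploit the averaging of independent noise.

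## References

Andréief, C. (1886). Note sur une relation entre les intégrales définies des produits des fonctions. *Mémoires de la Société des Sciences Physiques et Naturelles de Bordeaux*, 2:1–14.

Belhakem, R. (2026). Pooled functional principal components under noisy and random sampling. arXiv:2612.19308.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics*, 39(5):2330–2355.

Hall, P., Müller, H.-G., and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *The Annals of Statistics*, 34(3):1493–1517.

Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

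Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561.

Kohler, M. and Krzyżak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. *Statistics & Probability Letters*, 83:1871–1879.

Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, 44:1346–1371.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Otto, S. and Salish, N. (2019). A dynamic functional factor model for yield curves: Identification, estimation, and prediction. Working paper.

Pimentel-Alarcón, D. L., Boston, N., and Nowak, R. D. (2016). A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE Journal of Selected Topics in Signal Processing*, 10(4):623–636.

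Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

## Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line. In the proofs leading to Theorem 1, they depend only on $(\varepsilon,q,s,L,B)$. We intersect a fixed number of events of probability at least $1-\varepsilon$, which suffices because $\varepsilon$ is arbitrary.

Assumption 1(d) and the variance formula for Gaussian quadratic forms give, for deterministic $a_t$,

$$\operatorname{Var}\Big[\sum_ta_t\theta_{l,t}\Big]\le B\sum_ta_t^2,\qquad \operatorname{Var}\Big[\sum_ta_t\theta_{l,t}\theta_{l',t-k}\Big]\le2B^2\sum_ta_t^2.\tag{A.1}$$

Put $\vartheta_t=(1,\theta_t')'$ and $u_t=\vartheta_t/|\vartheta_t|$. By (A.1) and Markov's inequality, for large $T$ and with probability at least $1-\varepsilon$, we have $T^{-1}\sum_t\vartheta_t\vartheta_t'\succeq I/(2B)$ and $T^{-1}\sum_t|\vartheta_t|^4\le C$. For a unit vector $b$, $(b'\vartheta_t)^2\le|b'u_t||\vartheta_t|^2$. The Cauchy–Schwarz inequality therefore yields

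$$T^{-1}\sum_tu_tu_t'\succeq\kappa I\tag{A.2}$$

for a constant $\kappa>0$. Until the end of the proof of Theorem 1, we condition on scores satisfying (A.2).

Split the maturities of each date into $\lfloor N/(L+1)\rfloor$ disjoint blocks of size $L+1$. This gives $n$ independent blocks $x_j=(x_{j,0},\dots,x_{j,L})$, where $NT/(2L+2)\le n\le NT$. Write $u_j$ for the vector $u_t$ of the date of block $j$. Then (A.2) also holds for the average over blocks. For $g:[0,1]\to\mathbb R^{L+1}$, put

$$\ell_j(g)=D_\Psi(u_j'g;x_j).$$

Let $R\ge1$ be a constant depending only on $L$ and $B$, which is chosen in the proof of Theorem 1. Let $\mathcal G(\gamma)$ be the set of all $g$ with $\|g\|_{(s)}\le R$ whose components are orthogonal to $V$ and which satisfy

$$|\ell_j(g)|\le\gamma\sum_{i=0}^L|g(x_{j,i})|+R\tau,\qquad j=1,\dots,n.\tag{A.3}$$

A *cell* is a dyadic subinterval of $[0,1]$. For cells of length $w$, we put $d=nw$. In the three auxiliary lemmas, a *polynomial* has degree at most $k_s$ and values in $\mathbb R^{L+1}$. On each cell, any $g\in\mathcal G(\gamma)$ is within $Rw^s$ of its Taylor polynomial.

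By Lemma 1(a), the bounded variable $W_0^\Psi(x_j)$ has second moment at least $L!B^{-L}$. Hence, $P(|W_0^\Psi(x_j)|\ge c_1)\ge c_1$ for some $c_1>0$. Blocks for which this event occurs are called *regular*. Regularity is independent of $x_{j,0}$.

Given $c_2>0$, a cell $I$ is called *good* if, for every polynomial $Q$, at least $c_2d$ regular blocks satisfy

$$x_{j,0}\in I\quad\text{and}\quad|u_j'Q(x_{j,0})|\ge c_2\sup_I|Q|.$$

For families $S$ and $S'$ of cells of length $w$, let $X(S,S')$ count the blocks with $x_{j,0}$ in a cell of $S$ and some $x_{j,i}$, $i\ge1$, in a cell of $S'$.

We begin with three auxiliary results. Part (b) of the first uses the standard union bound for the expansion of random graphs (see Hoory et al. 2006).

**Lemma A.1.** *There are positive constants $c_2,\eta,d_0$ such that, with probability at least $1-\varepsilon$, the following holds for all dyadic $w$ with $d=nw\ge d_0$.*

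*(a) The cells of length $w$ that are not good have total length at most $e^{-cd}$.*

*(b) If $S\subseteq S'$, $w|S'|\le\eta$, and $X(S,S')\ge c_2d|S|$, then $|S|\le8|S'|/(c_2d)$.*

*Proof.* (a) Let $\sup_I|Q|=1$. By (A.2) and the equivalence of norms on polynomials, $\sum_j\int_I(u_j'Q)^2\ge2c_3^2d$ for some $c_3>0$. Since $|u_j'Q|\le1$ on $I$,

$$\sum_j\operatorname{Leb}\{r\in I:|u_j'Q(r)|\ge c_3\}\ge c_3^2d.$$

The number of regular blocks with $x_{j,0}\in I$ and $|u_j'Q(x_{j,0})|\ge c_3$ is thus a sum of independent indicators with mean at least $c_1c_3^2d/B$. By Chernoff's inequality, it falls below half this value with probability at most $e^{-cd}$.

Apply this to a $(c_3/2)$-net of $\{Q:\sup_I|Q|=1\}$, whose size does not depend on $I$. With $c_2=\min\{c_3/2,\ c_1c_3^2/(2B)\}$, the cell fails to be good with probability at most $Ce^{-cd}$. By Markov's inequality, the total length of such cells exceeds $e^{-cd/2}$ with probability at most $Ce^{-cd/2}$.

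(b) A violating pair has sizes $k=|S|\ge1$ and $k'=|S'|<c_2dk/8$, with $y=wk'\le\eta$. For a fixed pair, $X(S,S')$ is binomial with mean at most $LB^2dky$. If $\eta$ is small, then

$$P\big(X(S,S')\ge c_2dk\big)\le(eLB^2y/c_2)^{c_2dk}\le y^{3c_2dk/4}.$$

For $\eta\le1/(2e)$, the number of nested pairs of these sizes is at most

$$\binom{1/w}{k'}2^{k'}\le(2e/y)^{k'}\le y^{-2k'}\le y^{-c_2dk/4}.$$

The probability of a violation is therefore at most $\sum_{k\ge1}c_2dk\,e^{-c_2dk/2}\le Ce^{-cd}$.

Summing both failure probabilities over dyadic $w$ with $nw\ge d_0$ gives at most $\varepsilon$ for large $d_0$. □

The next proof is an iteration over level sets in the style of De Giorgi. The cell length changes with the level.

**Lemma A.2.** *On the event of Lemma A.1, all $g\in\mathcal G(\gamma)$ with $\gamma\le c_1c_2/8$ satisfy, for $n\ge2$,*

$$\|g\|_q\le C(\|g\|_1+\delta),\qquad\|g\|_\infty\le e^{C\sqrt{\log n}}(\|g\|_1+\delta).$$

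*Proof.* Let $G(a)=\operatorname{Leb}\{|g|>a\}$ and $a_0=C_0(\|g\|_1+\delta)$, where $C_0$ is a large constant. Fix $a$ with $a_0\le a<\|g\|_\infty$. Let $w$ be the largest dyadic length with $Rw^s\le\beta a$, where $\beta<1$ is a small constant chosen below. Then $d\ge cna^{1/s}\ge d_0$ if $C_0$ is large.

Let $S$ be the family of good cells of length $w$ with $\sup_I|g|>a$. Take $I\in S$ and put $H=\sup_I|g|$. We apply the definition of a good cell to the Taylor polynomial of $g$. For small $\beta$, at least $c_2d$ regular blocks have $x_{j,0}\in I$ and

$$|u_j'g(x_{j,0})|\ge c_2(1-\beta)H-\beta H\ge c_2H/2.$$

For such a block, (A.3) and the boundedness of the cofactors give

$$C\max_{i\ge1}|g(x_{j,i})|\ge c_1c_2H/2-\gamma H-R\tau\ge c_1c_2a/4,$$

where we used $\tau\le a/C_0$. Thus $\max_{i\ge1}|g(x_{j,i})|>a/A$ for a constant $A\ge1$ that does not depend on $\beta$ or $C_0$. Let $S'$ consist of all cells of length $w$ with $\sup_I|g|>a/A$. We have shown that $S\subseteq S'$ and $X(S,S')\ge c_2d|S|$.

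Now require also $\beta\le1/(8A)$. On a cell of $S'$, the Taylor polynomial has supremum at least $7a/(8A)$. Its derivative is bounded by $C/w$ times its supremum, so its norm is at least $a/(2A)$ on a fixed fraction of the cell. On that set, $|g|>a/(4A)$. Consequently,

$$w|S'|\le C\,G\big(a/(4A)\big)\le C\|g\|_1/a\le\eta$$

for large $C_0$. Both parts of Lemma A.1 now yield

$$G(a)\le w|S|+e^{-cd}\le\frac Cd\,G\Big(\frac a{4A}\Big)+e^{-cd}.\tag{A.4}$$

Put $a_k=(4A)^ka_0$ and $\varrho=(4A)^{1/s}>1$. At level $a_k$, we have $d\ge cC_0^{1/s}\varrho^k$. Choose $C_0$ so large that $C/d\le\varrho^{-k}/2$ and $e^{-cd}\le\varrho^{-k(k+1)/2}/2$ for all $k\ge1$. Since $G(a_0)\le1$ and $G(a)=0$ for $a\ge\|g\|_\infty$, induction in (A.4) gives

$$G(a_k)\le\varrho^{-k(k+1)/2},\qquad k\ge0.$$

The first claim follows from $\|g\|_q^q\le a_0^q+\sum_{k\ge0}a_{k+1}^qG(a_k)$.

If $\|g\|_\infty>a_{k+1}$, Hölder continuity implies $G(a_k)\ge ca_k^{1/\min(s,1)}\ge cn^{-\max(s,1)}$. This forces $k\le C\sqrt{\log n}$ and proves the second claim. □

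**Lemma A.3.** *There is a constant $\gamma>0$ such that, for large $n$ and with probability at least $1-3\varepsilon$, all $g\in\mathcal G(\gamma)$ satisfy*

$$\|g\|_q\le C\delta,\qquad\|g\|_\infty\le\delta e^{C\sqrt{\log n}},\qquad T^{-1}\sum_t|g|_t^2\le C\delta^2.$$

*Proof.* Choose a dyadic $w$ with $d=nw\in[d_1,2d_1)$, where $d_1\ge1$ is fixed below. Until then, the constants do not depend on $d_1$ or $\gamma$. Let $\mathcal Q$ be the space of functions that are polynomials on each cell of length $w$. Its dimension is at most $C/w$. Put

$$Z=\sup_{Q\in\mathcal Q,\ \|Q\|_2\le1}\Big|\frac1n\sum_j\big(|\ell_j(Q)|-E|\ell_j(Q)|\big)\Big|.$$

By symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12), $EZ\le4E\sup_Q|n^{-1}\sum_j\omega_j\ell_j(Q)|$, where the $\omega_j$ are independent random signs. Expanding $Q$ in an orthonormal basis and using $E\ell_j(Q)^2\le C\|Q\|_2^2$ gives $EZ\le Cd^{-1/2}$.

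Let $\nu_I$ be the number of all $NT$ maturities in the cell $I$, and let $U=\sum_I\nu_I^2/(N^2T^2w)$. Then $EU\le2B^2$. With probability at least $1-2\varepsilon$, we therefore have $Z\le Cd^{-1/2}$ and $U\le C$.

Let $Q\in\mathcal Q$ be the piecewise Taylor polynomial of $g\in\mathcal G(\gamma)$. For $k=1,2$, the Cauchy–Schwarz inequality gives

$$\frac1{NT}\sum_{t,i}|Q(r_{t,i})|^k\le U^{1/2}\Big(\sum_Iw\sup_I|Q|^{2k}\Big)^{1/2}\le C\|Q\|_{2k}^k.$$

Since $\|g-Q\|_\infty\le Rw^s$, it follows that

$$\frac1{NT}\sum_{t,i}|g(r_{t,i})|^k\le C(\|g\|_{2k}+w^s)^k.\tag{A.5}$$

For each fixed $g$ with components orthogonal to $V$, Lemma 1(b) implies $E|\ell_j(g)|\ge c\|u_j'g\|_1$. By (A.2), $n^{-1}\sum_j|u_j'b|\ge\kappa|b|$ for all vectors $b$. Combining these facts with (A.3) and (A.5), we obtain

$$c\|g\|_1\le\frac1n\sum_j|\ell_j(g)|+Z\|Q\|_2+Cw^s\le C(\gamma+d^{-1/2})\|g\|_2+C(w^s+\tau).$$

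By Lemma A.2, $\|g\|_2\le C(\|g\|_1+\delta)$. For small $\gamma$ and large $d_1$, the resulting multiple of $\|g\|_1$ is absorbed into the left-hand side. Since $w\le2d_1/n$, we get $\|g\|_1\le C\delta$. Lemma A.2 gives the first two claims. The third follows from (A.5) with $k=2$ and the bound on $\|g\|_4$. □

### Proof of Lemma 1

Column operations replace $f$ by $f^\perp$ without changing $D_\phi$. Andréief's identity states that $\int\det[f_k(x_i)]_{i,k\le M}^2\,dx=M!\det[\langle f_k,f_l\rangle]_{k,l\le M}$. Applying it to $(f^\perp,\phi')$ and to $\phi$ gives (a).

For (b), consider the term $W_0^\phi W_i^\phi f^\perp(x_i)$ with $i\ge1$ and integrate over $x_i$ first. The factor $W_i^\phi$ does not depend on $x_i$, while $W_0^\phi$ is a linear combination of the $\phi_l(x_i)$. The integral is therefore zero. The term with $i=0$ gives $J!f^\perp(x_0)$. □

### Proof of Theorem 1

We first prove consistency. For an admissible pair $(m,\phi)$ of dimension $J\le L$, put

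$$D_j=D_\phi\big(u_j'(\mu-m,\Psi')';\ x_{j,0},\dots,x_{j,J}\big).$$

The function in the first argument equals $(Y_t-m)/|\vartheta_t|$, where $t$ is the date of block $j$. Hence, $|D_j|\le C\tau$ if the space fits the data.

Let $e$ be the vector of residuals of $(\mu-m,\Psi')'$ after projection onto the span of $\phi$. Lemma 1(a) and (A.2) give $n^{-1}\sum_jED_j^2\ge c\|e\|_2^2$. The $D_j^2$ are independent, uniformly bounded, and uniformly Lipschitz in $(m,\phi)$ for the supremum norm. The admissible pairs are totally bounded in that norm. A finite net and Chebyshev's inequality thus show that $n^{-1}\sum_j(D_j^2-ED_j^2)$ tends to zero in probability, uniformly over these pairs.

Consequently, for any $\varepsilon'\in(0,1/2)$, large $T_0$, and small $\tau_0$, with probability at least $1-\varepsilon$ every fitting pair has $\|e\|_2\le\varepsilon'$. Since $\|e\|_2^2\ge L-J$, we have $J=L$. This proves (a).

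Next, we reparametrize the fitted space. The square matrix $M=\int\phi\Psi'$ satisfies $(1-\varepsilon'^2)I\preceq M'M\preceq I$. Put $\bar\phi=M^{-1}\phi$ and define $g=(g_0,\dots,g_L)'$ by

$$(g_1,\dots,g_L)'=\bar\phi-\Psi,\qquad g_0=m-\mu-\sum_{l=1}^L\langle m-\mu,\psi_l\rangle\bar\phi_l.$$

The components of $g$ are orthogonal to $V$, we have $\|g\|_{(s)}\le R$ for a constant $R=R(L,B)$, and

$$\widetilde{\mathcal Y}=\{\mu+\theta'\Psi+(1,\theta')g:\ \theta\in\mathbb R^L\}.\tag{A.6}$$

Every unit element of the span of $\phi$ is within $\varepsilon'$ of $V$. Hence, the projection of $g$ onto that span has norm at most $\varepsilon'\|g\|_2$. The residual is $-e$, so $\|g\|_2\le2\varepsilon'$. By the Hölder bound, $\|g\|_\infty$ can be made smaller than any given constant by the choice of $\varepsilon'$.

If $f_t\in\widetilde{\mathcal Y}$ fits date $t$, then $f_t-Y_t$ differs from $\vartheta_t'g$ by an element of the span of $\bar\phi$. Moreover, $|f_t-Y_t|\le2\tau$ at the observed maturities. After enlarging $R$, we therefore have $|D_{\bar\phi}(u_j'g;x_j)|\le R\tau$. Since $|W_i^{\bar\phi}-W_i^\Psi|\le C\|g\|_\infty$, condition (A.3) holds with the constant $\gamma$ of Lemma A.3 if $\varepsilon'$ is small.

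Thus $g\in\mathcal G(\gamma)$. By (A.6), $\Delta_q(\widetilde{\mathcal Y})\le\sqrt2\|g\|_q$ for $1\le q\le\infty$, and Lemma A.3 gives (b) and (c). □

### Proof of Theorem 2

Define $\sigma_t$ and $v_t$ like $\widetilde\sigma_t$ and $\widetilde v_t$, with $V$ in place of $\widetilde V$. Let $\mu^\circ$ and $c_k^\circ$ be the estimators (1) computed from $v_t$ and $Y_t$.

The $v_t$ are i.i.d. and independent of the scores. The number $\sigma_t^2$ is the smallest eigenvalue of the bounded matrix $N^{-1}\sum_i\Psi(r_{t,i})\Psi(r_{t,i})'$. By the Cauchy–Binet formula and Lemma 1(a), the expected determinant of this matrix is at least $\binom NLN^{-L}L!B^{-L}\ge c$. Hence, $Ev_t\ge c$, and the denominators of $\mu^\circ$ and $c_k^\circ$ exceed $cT$ with probability tending to one. Applying (A.1) conditionally on the weights yields

$$\|\mu^\circ-\mu\|_\infty+\|c_k^\circ-c_k\|_\infty=O_P(T^{-1/2}).\tag{A.7}$$

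Let $g$ be as in (A.6), and put $\xi_t=|g|_t+\|g\|_2$. For $|b|=1$, replacing $b'\Psi$ by $b'\bar\phi$ changes $|\cdot|_t$ by at most $|g|_t$ and $\|\cdot\|_2$ by at most $\|g\|_2$. Therefore, $|\widetilde\sigma_t-\sigma_t|\le C\xi_t$.

The function $f=\widetilde Y_t-Y_t-\vartheta_t'g$ belongs to $\widetilde V$ and equals $-\vartheta_t'g$ at the maturities of date $t$. Hence, $\widetilde\sigma_t\|f\|_2\le|\vartheta_t||g|_t$. Admissibility gives $\|f\|_\infty\le C\|f\|_2$. Since $\widetilde v_t\le\widetilde\sigma_t/\zeta$, we conclude that

$$|\widetilde v_t-v_t|+\|\widetilde v_t\widetilde Y_t-v_tY_t\|_2\le C\zeta^{-1}|\vartheta_t|\,\xi_t,\tag{A.8}$$

$$|\widetilde v_t-v_t|+\|\widetilde v_t\widetilde Y_t-v_tY_t\|_\infty\le C\zeta^{-1}|\vartheta_t|\,\|g\|_\infty.\tag{A.9}$$

The estimators (1) are sums, products, and ratios of time averages of $\widetilde v_t$, $\widetilde v_t\widetilde Y_t$, and products of two such terms at lag $k$. Let $\zeta=1$. Since $\xi_t\le C$, (A.8) and the Cauchy–Schwarz inequality show that each average differs in $L^2$ from its counterpart based on $v_t$ and $Y_t$ by at most

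$$C\Big(T^{-1}\sum_t|\vartheta_t|^4\Big)^{1/2}\Big(T^{-1}\sum_t\xi_t^2\Big)^{1/2}=O_P\big((NT)^{-s}\big),$$

where Lemma A.3 was used. By (A.9), the difference in the supremum norm is $O_P(\|g\|_\infty)$, which is $o_P(T^{-1/2})$ for $s>1/2$. Together with (A.7), this proves the claims for $\widetilde\mu$ and $\widetilde c_k$.

For two covariance kernels at $L^2$ distance $z$, the $l$-th eigenvalues differ by at most $z$. The aligned eigenfunctions differ in $L^2$ by at most $2\sqrt2z$ divided by the eigengap of one of the kernels (Bosq 2000, Lemmas 4.2 and 4.3). Subtracting the two eigenequations then bounds their difference in the supremum norm by a constant times that of the kernels (see also Holzmann and Wilk 2026, Proposition 1). The remaining claims follow from Assumption 1(c). □

### Proof of Theorem 3

Since $s>1/2$, Lemma A.3 gives $\zeta^{-1}\|g\|_\infty=o_P(T^{-1/2})$. By (A.9) and the preceding proof,

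$$\|\widetilde\mu-\mu^\circ\|_\infty+\|\widetilde c_k-c_k^\circ\|_\infty=o_P(T^{-1/2}).$$

Consider the subspace of $V$ that vanishes at the first $i$ maturities of a date. By Assumption 3, its dimension almost surely drops with each further maturity until it reaches zero. Hence, $\sigma_t>0$ almost surely. Since $N$ is fixed, $P(\sigma_t<2\zeta)\to0$, and so $T^{-1}\sum_t(1-v_t)=o_P(1)$.

The differences

$$a_t=\frac{v_tv_{t-k}}{\sum_{t'>k}v_{t'}v_{t'-k}}-\frac1{T-k},\qquad t>k,$$

therefore sum to zero and satisfy $\sum_ta_t^2=o_P(T^{-1})$. The same holds for the weights of the mean. Replacing $\mu$ by an estimated mean in the autocovariances, or $T-k$ by $T$, has an effect of order $O_P(T^{-1})$. By (A.1),

$$\|\mu^\circ-\widehat\mu\|_\infty+\|c_k^\circ-\widehat c_k\|_\infty=o_P(T^{-1/2}).$$

The perturbation bounds at the end of the preceding proof complete (a).

For (b), the moment matrices in the least squares normal equations differ from those in the full-curve Yule–Walker equations by $O_P(T^{-1})$. By (a), the latter differ from their sparse counterparts by $o_P(T^{-1/2})$. The limiting system is nonsingular by Assumption 1(d). Thus the two sets of VAR coefficients and innovation variances differ by $o_P(T^{-1/2})$.

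With probability tending to one, $\widetilde v_t=v_t=1$ at the last $p$ dates. At these dates, (A.9) gives $\|\widetilde Y_t-Y_t\|_\infty=o_P(T^{-1/2})$, so the scores agree to the same order. The forecast and the forecast error kernel are fixed polynomials in the quantities just compared, all of which are $O_P(1)$. This proves (b). □

### Proof of Theorem 4

Except in the last step, let $\psi_l=P_{l-1}$, so that $V$ consists of the polynomials of degree less than $L$. We write TV for the total variation distance between two laws of the data.

*Reduction to the intercept.* Suppose that $\mu\perp V$ and $\Delta_1(\mathcal Z)\le z$ with $z$ small. There are $f_0\in\mathcal Z$ and directions $f_1,\dots,f_L$ of $\mathcal Z$ with $\|f_0-\mu\|_1\le z$ and $\|f_l-\psi_l\|_1\le2z$. Then $[\langle f_l,\psi_k\rangle]_{l,k\ge1}=I+O(z)$ and $\langle f_0,\psi_k\rangle=O(z)$. Hence, $\mathcal Z$ contains exactly one element orthogonal to $V$, and this element is within $Cz$ of $\mu$ in $L^1$. Since $V$ is known in this submodel, the element is an estimator of $\mu$. Lower bounds for intercepts orthogonal to $V$ therefore carry over to $\Delta_1$.

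*A family of intercepts.* Let $\chi$ be the $L$-th derivative of a nonzero smooth function supported in $(0,1)$. For an integer $M$, $w=1/M$, and $\omega\in\{-1,1\}^M$, put

$$\mu_\omega(r)=c\,w^s\sum_{k=1}^M\omega_k\,\chi(r/w-k+1).$$

These functions are orthogonal to $V$ and have Hölder norm at most $B$ for small $c$.

Suppose that TV $\le1/2$ whenever two sign vectors differ in one entry. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), any estimator of $\omega$ then makes at least $M/4$ errors in expectation for some $\omega$. It thus makes at least $M/8$ errors with probability at least $1/8$. Applying this to the $\mu_\omega$ nearest to $\mu^*$ in $L^1$ gives

$$\max_\omega P\big(\|\mu^*-\mu_\omega\|_1\ge cw^s\big)\ge1/8.\tag{A.10}$$

*Proof of (a).* Changing one sign affects the data only if a maturity falls in the corresponding interval. Hence, TV $\le BNTw$, and (A.10) applies with $M=\lceil2BNT\rceil$.

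For the term $T^{-1/2}$, compare $\mu=\pm z\psi_1$. Even for complete curves, Assumption 1(d) and Pinsker's inequality give TV $\le Cz\sqrt T$. For $z=cT^{-1/2}$ with small $c$, this is at most $1/2$. Any estimator then has $L^1$ error at least $z$ with probability at least $1/4$ in one of the two models.

*Proof of (b).* Additional maturities can be ignored by an estimator, so we may take $N=L$. Given the maturities, the yields of date $t$ are equivalent to their interpolating polynomial in $V$. Its coefficient vector is $\theta_t+b_t(\mu)$, where $b_t(f)$ denotes the coefficient vector of the interpolant of $f$. For two intercepts with difference $f$, Assumption 1(d) and Pinsker's inequality give

$$\mathrm{TV}\le E\min\Big\{1,\Big(B\sum_t|b_t(f)|^2\Big)^{1/2}\Big\}.\tag{A.11}$$

The interpolant of $P_L$ differs from $P_L$ by a fixed multiple of $\prod_i(r-r_{t,i})$. Thus $|b_t(P_L)|\le C$, and the intercepts $\pm cT^{-1/2}P_L$ have TV $\le1/2$. They are orthogonal to $V$, which yields the term $T^{-1/2}$ for both losses.

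For the second term, let $f$ be the difference of two neighboring functions $\mu_\omega$. Lagrange's formula gives

$$|b_t(f)|\le C\sum_i|f(r_{t,i})|\prod_{k\ne i}|r_{t,i}-r_{t,k}|^{-1}.$$

For $\nu\in(0,1)$, we have $\min\{1,z\}\le z^\nu$ and $\sup_rE|r-r_{t,k}|^{-\nu}\le2B/(1-\nu)$. By (A.11) and the subadditivity of fractional powers,

$$\mathrm{TV}\le C\sum_tE|b_t(f)|^\nu\le CT\,w^{1+s\nu}(1-\nu)^{-(L-1)}.$$

Take $\nu=1-1/\log T$. For $w\ge1/T$, the right-hand side is at most $CT(\log T)^{L-1}w^{s+1}$. Hence, (A.10) applies with $M=\lceil C(T(\log T)^{L-1})^{1/(s+1)}\rceil$, which is at most $T$ for large $T$.

*Proof of (c).* Again let $N=L$. We consider two families indexed by $z\in[0,z_0]$, with $z_0$ small.

In the first family, $\mu=zP_L$. Then $\langle\widehat\mu,P_L\rangle=z$ exactly, and (A.11) gives

$$\mathrm{TV}(z,z')\le C\sqrt T\,|z-z'|.\tag{A.12}$$

In the second family, $\mu=0$ and $\psi_1=\cos(z)P_0+\sin(z)P_L$, while the other $\psi_l$ are unchanged. The function $\widehat\psi_1$ lies in the true space, and $|\langle\widehat\psi_1,\psi_1\rangle|\to1$ in probability. Therefore,

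$$\langle\widehat\psi_1,P_L\rangle/\langle\widehat\psi_1,P_0\rangle=\tan z,$$

with a denominator bounded away from zero in probability.

In this family, the interpolant of date $t$ in the basis $P_0,\dots,P_{L-1}$ has coefficient vector

$$\Big(I+\big((\cos z-1)\iota+\sin(z)\,b_t(P_L)\big)\iota'\Big)\theta_t,$$

where $\iota$ is the first unit vector. These matrices are within $1/2$ of the identity and uniformly Lipschitz in $z$. Given the maturities, the stacked covariance matrices thus have eigenvalues in a fixed compact subset of $(0,\infty)$, and they differ by at most $C\sqrt T|z-z'|$ in the Frobenius norm. The Kullback–Leibler divergence is at most $CT|z-z'|^2$, so (A.12) holds again.

In either family, the approximation excluded in (c) would provide a statistic $z^*$ with $z^*-z=o_P(T^{-1/2})$ for every $z$. Put $\pi_T(z)=P_z(|z^*-z|\ge cT^{-1/2})$. Dominated convergence would then give $\int_0^{z_0}\pi_T(z)\,dz\to0$. For small $c$, however, (A.12) implies

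$$\pi_T(z)+\pi_T(z+2cT^{-1/2})\ge1/2,\qquad 0\le z\le z_0-2cT^{-1/2}.$$

Integrating over $z$ yields a contradiction. □
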